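# Sublinear activation barriers in deep tree networks of strongly coupled excitable elements

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider excitable elements coupled with strength $\kappa$ on a regular tree with branching $d$ and $N$ nodes. How many peripheral nodes, and how large a fluctuation of their inputs, does it take to fire the central node from rest? Replacing the tree by one effective element predicts a weak-noise activation barrier proportional to $N$. For FitzHugh–Nagumo nodes with threshold $a<1/2$ and no bias current, we prove that this prediction fails in deep trees at every sufficiently large fixed $\kappa$. Both the barrier and the least number of stimulated nodes grow with the exponent
$$1-\frac{(1-a)^2}{4\kappa(d-1)\ln d}+o(1/\kappa).$$
The saving is achieved by stimulating a Cantor-like set, whereas identical inputs still cost at least order $N$. The barrier is also sublinear, at large $\kappa$, for Hodgkin–Huxley-type nodes with a low-threshold bistable fast current, a sufficiently damped resting state and sufficiently fast activation. Above an explicit critical coupling we obtain a lower bound on the exponent in closed form. Nodes without recovery show that neither this bound nor the critical coupling can be improved in general.

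## Introduction

Electrical coupling protects excitable cells against noise, because independent fluctuations are averaged before they can trigger a spike. A natural setting for this effect is the branched myelinated terminal of a sensory neuron. Inputs arrive at the tips of a tree of nodes of Ranvier, and the output is read at its central node.

Kromer, Khaledi-Nasab, Schimansky-Geier and Neiman [1] modelled such a terminal by a regular tree with $N$ nodes, of which $N_p$ are peripheral and receive noise of intensity $D$. They argued, and confirmed by simulation, that a strongly coupled tree behaves as one node with noise intensity $D_{\rm eff}=DN_p/N^2$. The theory was extended to small random trees [2], whose strong-coupling response is insensitive to the distribution of the stimulus over the periphery [3]. For weak noise the probability of a spike has the form $\exp(-W/D)$, and the effective node gives
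$$W=W_1N^2/N_p\ \propto\ N,\tag{1}$$
where $W_1$ is the barrier of an isolated node. The strong coupling condition of Ref. [1] does not involve the size of the tree. It is therefore natural to ask whether Eq. (1) survives when the tree grows and the links stay the same.

Rigorous barriers proportional to $N$ are known for rings of bistable elements whose coupling grows with $N$ [4]. On trees, fronts and pulses that are constant on each generation have been studied numerically and by approximate theories [5,6], and bistable fronts also by comparison arguments [7,8], following Keener [9]. Such solutions cannot describe a stimulus confined to part of the periphery. Smallest igniting sets in trees have been studied for irreversible threshold automata [10,11], which have neither a coupling strength nor recovery.

Here we show that the barrier of a deep tree of FitzHugh–Nagumo nodes is a sublinear power of $N$, and we find the exponent to first order in $1/\kappa$. The mechanism is an alternation of two steps. Leaving a few branches unstimulated lowers an incoming spike slightly, and the active nodes of the following generations restore it. Every repetition saves the same fraction of the input.

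Two ingredients have precedents. The interpretation of branching as advection appears in Refs. [6–8]. Our critical coupling and the function $\beta$ below come from the linear theory of trees, where they govern Fisher–KPP invasion [12] and the dimension of limit sets of branching random walks [13]. That theory concerns an unstable resting state. In our problem the resting state is stable, and recovery destroys the comparison principle.

## Model and Methods

### Discrete Cable Model

The tree has branching $d\ge2$ and $G$ generations, so that $N_p=d^G\le N<2N_p$. Shell $g$ consists of the nodes at distance $g$ from the central node $0$. Peripheral nodes are also called leaves. With unit capacitance, the model of Ref. [1] reads
$$\dot V_i=f(V_i,\mathbf u_i)+\kappa\sum_{j\sim i}(V_j-V_i)+J_i(t),\qquad \dot{\mathbf u}_i=\mathbf g(V_i,\mathbf u_i),\tag{2}$$
where $j\sim i$ denotes adjacency and $J_i=0$ except at the leaves. All nodes start at rest, $V=0$, and there is no bias current. We assume unique global solutions, as is the case in all examples below.

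A *waveform* is a bounded continuous function $U(t)$ that vanishes for $t\le0$. Its supremum norm is $\|U\|$. We write $\mathcal FU(t)=f(U(t),\mathbf u(t))$, where $\mathbf u$ is driven by $U$ from rest. The operator $\mathcal F$ is causal, commutes with delays, and satisfies $\mathcal F0=0$. For $\lambda>0$ put
$$\langle U,U'\rangle_t=\int_0^te^{-2\lambda(t-s)}U(s)U'(s)\,ds,\qquad |U|_t^2=\langle U,U\rangle_t .$$
We use four properties of a node.

**(H1) Bounded range.** There are $M\ge2$ and $L\ge1$ such that, for waveforms bounded by $M$, we have $\|\mathcal FU-\mathcal FU'\|\le L\|U-U'\|$, and $\pm\mathcal FU(t)<0$ whenever $U(t)=\pm M$.

Under (H1), the equation $\partial_y\Phi_yU=\mathcal F\Phi_yU$ with $\Phi_0U=U$ defines a semiflow on waveforms bounded by $M$. To see this, clip the argument of $\mathcal F$ to $[-M,M]$, apply Picard's theorem, and use the sign condition at each $t$. The map $\Phi_y$ is causal, commutes with delays, and is $e^{Ly}$-Lipschitz. It therefore multiplies the Lipschitz constant ${\rm Lip}\,U$ by at most $e^{Ly}$.

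**(H2) Finite gain.** There are $\mu,\nu,b,\delta_0>0$ such that, for all sufficiently small $\lambda$, all waveforms and all $t$,
$$\langle U,\mathcal FU\rangle_t\le\min\{\mu|U|_t^2,\ b/\lambda-\nu|U|_t^2\}.$$
Moreover $\langle U,\mathcal FU\rangle_t\le-\nu|U|_t^2$ if $\|U\|\le\delta_0$.

**(H3) Decay of small signals.** There is a norm with $\|U\|\le\|U\|_*\le L\|U\|$ such that $\|\Phi_yU\|_*\le e^{-\nu y}\|U\|_*$ whenever $\|U\|_*\le\delta_0$.

**(H4) Bistable leading edge.** There are $a\in(0,1/2)$ and a continuous function $F$ that is positive on $[-M,0)\cup(a,1)$ and negative on $(0,a)\cup(1,M]$. There are also times $\tau_f\ge0$ and $\tau_s>0$ such that, for Lipschitz waveforms bounded by $M$ and all $t,t_0$,
$$|\mathcal FU(t)-F(U(t))|\le L\Big(\sup_{s\le t_0}|U(s)|+\frac{(t-t_0)_+}{\tau_s}+\tau_f\,{\rm Lip}\,U\Big).$$
The largest chord conductance of the fast current is $\mu_F=\max_{a\le v\le1}F(v)/v$.

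### Nodal Models

The FitzHugh–Nagumo (FHN) node is
$$f=V(1-V)(V-a)-u,\qquad \dot u=\varepsilon(V-\gamma u),\qquad 0<a<\tfrac12,\quad \varepsilon,\gamma>0.\tag{3}$$
It satisfies (H1)–(H4) with $\tau_f=0$ and $\mu=\mu_F=(1-a)^2/4$.

The Hodgkin–Huxley-type (HH) node has the sodium and leak currents of Ref. [1], with activation and inactivation on time scales $\tau_f$ and $\tau_s$. It satisfies (H1)–(H4) if its fast current has the shape required in (H4) and its resting state obeys the damping condition (14). The constants do not depend on $\tau_f$ or $\tau_s$. Both models are treated in the Supplementary Material.

### Activation Barrier and Quorum

Fix $\theta\in(0,1)$. The central node *fires* if $V_0\ge\theta$ at some time. The *action* of an input is $\frac14\sum_i\int J_i^2\,dt$, and the *activation barrier* $W$ is the infimum of the action over inputs that fire the central node. The *quorum* $Q$ is the least number of leaves with nonzero input that can fire the central node while all potentials remain in $[-M,M]$.

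## Results

### Scaling of the Activation Barrier

For $0\le q<(\sqrt d-1)^2$ define $\beta(q)\in(\frac12,1]$ by
$$d^{\beta}+d^{1-\beta}=d+1-q.\tag{4}$$
Then $\beta(q)=1-q/((d-1)\ln d)+O(q^2)$. Put $\kappa_c=\mu/(\sqrt d-1)^2$. The denominator is the limiting spectral gap of the Toeplitz matrix of Ref. [1].

**Theorem 1.** *Assume (H1), (H2) and $\kappa>\kappa_c$, and let $\beta'<\beta(\mu/\kappa)$. There is $c_0>0$ such that $W,Q\ge c_0N^{\beta'}$ for all large $G$. A firing input that is identical at all leaves has action at least $c_0N$.*

**Theorem 2.** *Assume (H1)–(H4), and let $0<\mu'<\mu_F$. There is $\chi>0$, depending only on $d,\theta,\mu',F,M,L,\nu,\delta_0$, with the following property. If $\tau_f/\tau_s\le\chi$, then for every sufficiently large fixed $\kappa$ and all large $G$,*
$$W,\,Q\le N^{\,1-\mu'/(\kappa(d-1)\ln d)}.$$
*Both bounds are achieved by an input that raises $V_0$ strictly above $\theta$ within a time $O(G)$.*

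For FHN nodes the two bounds agree to first order.

**Corollary.** *For the nodes (3), every limit point of $\ln W/\ln N$ or $\ln Q/\ln N$ as $G\to\infty$ equals*
$$1-\frac{(1-a)^2}{4\kappa(d-1)\ln d}+o(1/\kappa),\qquad \kappa\to\infty.\tag{5}$$

The leading correction does not depend on $\varepsilon$, $\gamma$ or $\theta$.

These statements translate into weak-noise asymptotics. Let $J_i=\sqrt{2D}\,\xi_i$ be independent white noises, and let $P_T$ be the probability of firing by time $T$. For FHN and HH nodes the trajectory depends continuously on the integrated input. Schilder's theorem and the contraction principle [14, Theorems 5.2.3 and 4.2.1] give $\limsup_{D\to0}D\ln P_T\le-W$. They also bound $\liminf_{D\to0}D\ln P_T$ from below by minus the action of any input that crosses $\theta$ strictly by time $T$. Hence, in windows $T\ge CG$ with $C$ large enough, the Arrhenius exponent obeys the bounds of Theorems 1 and 2.

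The proofs repeatedly use the following inequality, which is derived in the Supplementary Material.

**Lemma 1.** *Let $\beta=\beta(q)$, $\rho=d^{1-\beta}$ and $\Gamma=(1-d^{1-2\beta})^{-1}$. Suppose that $s,e_0,\dots,e_H\ge0$ and*
$$(d+1-q)e_g\le e_{g-1}+de_{g+1}+s,\qquad 0<g<H.$$
*Then $e_g\le\Gamma d^{-\beta g}e_0+\rho^{H-g}(e_H+3Hs)$. If also $(d-q)e_0\le de_1+s$, the first term can be omitted.*

### Lower Bound from Quiet Branches

We prove Theorem 1. The plan is to reduce the dynamics to a static inequality, show that weakly stimulated branches stay quiet, and then count the remaining branches.

Choose $\mu_1>\mu$ so close to $\mu$ that $\beta=\beta(\mu_1/\kappa)$ is defined and exceeds $\beta'$. Put $\nu_1=\nu/2$, and fix an admissible $\lambda<\min(\nu_1,\mu_1-\mu)$. Constants in this subsection may depend on $\kappa$, but not on $G$, the input, or the time horizon $T$. Define
$$X_i=\max_{t\le T}|V_i|_t,\qquad w_i=\|J_i\|_{L^2},\qquad R_i=\kappa\sum_{j\sim i}X_j+w_i,\qquad \mathcal LX_i=\sum_{j\sim i}(X_i-X_j).$$

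Pairing Eq. (2) with $V_i$ and applying the Cauchy–Schwarz inequality gives, for $t\le T$,
$$\tfrac12V_i(t)^2+(\kappa\deg i-\lambda)|V_i|_t^2\le\langle V_i,\mathcal FV_i\rangle_t+|V_i|_tR_i.\tag{6}$$
In particular,
$$\tfrac12V_i(t)^2\le\mu_1X_i^2+X_iR_i.\tag{7}$$
Define $\delta$ by $2\delta^2(\mu_1+\kappa(d+1)+\nu_1)=\delta_0^2$, and put $b_1=b/(\lambda\delta)$. We claim that
$$\kappa\mathcal LX_i\le\phi(X_i)+w_i,\qquad 
\phi(X)=\begin{cases}-\nu_1X,&X\le\delta,\\ \min\{(\mu+\lambda)X,\ b_1-\nu_1X\},&X>\delta.\end{cases}\tag{8}$$

The claim is trivial if $X_i=0$. If $X_i>\delta$, evaluate (6) at a time when $|V_i|_t=X_i$, apply (H2), and divide by $X_i$. Finally, suppose that (8) fails with $0<X_i\le\delta$. Then $R_i<(\kappa(d+1)+\nu_1)X_i$, so (7) gives $|V_i|\le\delta_0$ on $[0,T]$. The small-signal part of (H2) then yields (8), a contradiction.

Choose $\eta\in(0,\delta)$ such that $8\eta^2(\mu_1+\kappa d)\le\theta^2$ and $(\mu+\lambda)X<\mu_1(X-\eta)$ for $X\ge\delta$. Then
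$$\phi(X)<\mu_1(X-\eta)_+\qquad\text{for all }X>0.\tag{9}$$
A *branch* is a node, called its top, together with all its descendants.

**Lemma 2.** *For each $B>0$ there are $H_B$ and $C$ with the following property. Suppose that a branch of height $H\ge H_B$ has $X\le B$ at its top and $w_i\le d^{-\beta H}$ at its leaves. Then its leaves satisfy $X_i\le\eta$, and $|V_i|\le Cd^{-\beta H}$ on $[0,T]$.*

*Proof.* At depth $g$ in the branch put
$$\bar X=Bd^{-\beta g}+\eta',\qquad \eta'=(\kappa Bd+1)d^{-\beta H}/\nu_1.$$
For large $H$ we have $\bar X\le\eta$ at the leaves. Strictly between the top and the leaves, Eqs. (4) and (9) give $\kappa\mathcal L\bar X=\mu_1(\bar X-\eta')>\phi(\bar X)$. At a leaf,
$$\kappa\mathcal L\bar X>-\kappa Bd^{1-\beta H}=-\nu_1\eta'+d^{-\beta H}\ge\phi(\bar X)+w_i.$$

Now let the horizon increase from $0$ to $T$. The $X_i$ increase continuously from zero and always satisfy (8). They cannot reach $\bar X$ at the top. A first contact at any other node would give $\mathcal LX_i\ge\mathcal L\bar X_i$, contradicting (8). Thus $X<\bar X$ throughout the branch, and (7) gives the bound on $V_i$. ∎

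*Proof of Theorem 1.* Put $\hat X_i=(X_i-\eta)_+$. By (8) and (9), $\kappa\mathcal L\hat X_i\le\mu_1\hat X_i$ at every node that is not a leaf. The shell averages $e_g$ of $\hat X$ therefore satisfy both hypotheses of Lemma 1, with $q=\mu_1/\kappa$ and $s=0$.

Suppose that the central node fires by time $T$. By (7), it or one of its children has $X_i\ge2\eta$. Hence $\eta/d\le\max(e_0,e_1)\le\rho^Ge_G$, that is,
$$\sum_{\rm leaves}\hat X_i\ge(\eta/d)\,N_p^{\beta}.\tag{10}$$

For the quorum, take $B=M/\sqrt{2\lambda}$, which bounds every $X_i$, and take $H=H_B$. By Lemma 2, only branches of height $H$ that contain a stimulated leaf contribute to (10). Each contributes at most $Bd^H$, which proves the bound on $Q$.

For the barrier, put $E=\sum w_i^2$ and $z_i=(X_i-b_1/\nu_1)_+$. Multiply (8) by $z_i$ and sum over all nodes. The left-hand side is nonnegative, because $z_i$ is a nondecreasing function of $X_i$. Thus $\nu_1\sum z_i^2\le\sum w_iz_i$, and so $\sum z_i^2\le E/\nu_1^2$.

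Take $B=b_1/\nu_1+1$ and $H=H_B$. At most $(\nu_1^{-2}+d^{2\beta H})E$ branches of height $H$ violate the hypotheses of Lemma 2. On their leaves $\hat X_i\le B+z_i^2$, and on all other leaves $\hat X_i=0$. The sum in (10) is therefore at most $CE$, which proves the bound on $W$.

Finally, suppose that all leaves have the same $w_i=w\le\min(\nu_1,d^{-\beta H})$. Applying (8) at a maximum of $X$ gives $X\le B$ everywhere. Lemma 2 then makes the sum in (10) zero. Hence firing requires $w$ to exceed a positive constant, and the action is at least $c_0N$. ∎

### Regeneration of a Diluted Spike

We turn to Theorem 2. We first construct a repeatable cycle of three operations on waveforms: the flow $\Phi_y$, multiplication by a number $p<1$, and the moving average
$$AU(t)=\frac1\tau\int_{t-\tau}^tU(s)\,ds .$$
The average turns an uncontrolled upstroke into a nearly linear ramp, which the flow then sharpens again. This keeps recovery from building up ahead of the spike. The next subsection realizes the operations on the tree.

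Fix $\mu_2\in(\mu',\mu_F)$ and $v_*\in(a,1)$ with $F(v_*)=\mu_Fv_*$. Choose the following constants in order. None depends on $\kappa$.

1. Take $p=1-d^{-k_0}$, with $k_0$ an integer so large that $F(v)>\mu_2v$ on $[pv_*,v_*]$. Put $\ell=\ln(1/p)/\mu_2$.
2. Take $0<\zeta\le\min\{a/6,\ (1-2a)/4,\ v_*-a,\ 1-v_*,\ 1-\theta\}$. Put $\zeta_0=\min(\zeta/2,\delta_0/L)$.
3. Take $\sigma>0$ such that $F(v)-\sigma\ge\mu_2v$ on $[pv_*,v_*]$, and $|F|\ge2\sigma$ at all points of $[-M,M]$ at distance at least $\zeta_0$ from $\{0,a,1\}$.
4. Put $Y_1=2M/\sigma$ and $\delta_1=\min(\zeta_0,\sigma/(3L^2))$. Take $Y_2$ with $e^{-\nu Y_2}\delta_0\le\delta_1/2$.
5. Take an integer $K$ so large that $\mu_2K\ell/Y>\mu'$, where $Y=2Y_1+Y_2+K\ell$.
6. Put $\tau=\sigma\tau_s/(9L)$ and $\chi=\sigma^2e^{-4LY}/(54L^2M)$.

The cycle, read from right to left, is
$$\Pi=\Phi_{Y'}\,(\Phi_\ell\,p)^K\,\Phi_{Y_1}A,\qquad Y_1+Y_2\le Y'\le3Y.\tag{11}$$
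Unless stated otherwise $Y'=Y_1+Y_2$, so that the total flow length is $Y$.

Write $x=(t-t_0)/\tau$. Let $\mathcal C(t_0)$ be the class of waveforms bounded by $M$ such that
$$|U|\le\delta_1\ \ (x\le0),\qquad |U-1|\le\zeta\ \ (4\zeta\le x\le1),\qquad -\zeta\le U\le1+\zeta\ \ (x\le2).$$

**Lemma 3.** *Let $\tau_f/\tau_s\le\chi$ and $U\in\mathcal C(t_0)$. For some $t_1\in[t_0,t_0+\tau]$, the waveform $\Pi U$ satisfies the inequalities of $\mathcal C(t_1)$ with the voltage tolerances $\delta_1$ and $\zeta$ halved. The same holds if $p$ is replaced by $1$ in (11).*

*Proof.* Apply (H3) to $U$ stopped at $t_0$. By causality, all intermediate waveforms are bounded by $L\delta_1$ for $x\le0$. After the averaging step their Lipschitz constants are at most $2Me^{4LY}/\tau$. Each of the three terms in (H4) is therefore at most $\sigma/3$ for $x\le3$.

For each fixed $x\le3$, the value $v$ of the waveform thus obeys $|dv/dy-F(v)|\le\sigma$ between multiplications by $p$. This has three consequences.

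- If $AU\le a-\zeta$ at $x$, then $v\le a-\zeta$ throughout. Moreover $|v|\le\zeta_0$ once the last flow has run for a length $Y_1$.
- If $AU\ge a+\zeta$ at $x$, then $v\ge v_*$ after $\Phi_{Y_1}$. Each step $\Phi_\ell p$ preserves this inequality, because $dv/dy\ge\mu_2v$ on $[pv_*,v_*]$. At the end $|v-1|\le\zeta_0$.
- In all cases $v$ ends in $[-\zeta_0,1+\zeta_0]$.

It remains to locate the threshold crossing of $AU$. Let $\hat U$ equal $0$ for $x\le0$, equal $1$ on $[4\zeta,1]$, and equal $U$ clipped to $[0,1]$ elsewhere. Then $|AU-A\hat U|\le\zeta$ for $x\le2$. The function $A\hat U$ is nondecreasing for $x\le1$. On $[4\zeta,1]$ it equals $x-x_*$ for some $x_*\in[0,4\zeta]$, and on $[1,2]$ it is at least $\min(1-4\zeta,2-x)$.

Put $x_1=x_*+a-2\zeta\in[4\zeta,a+2\zeta]$ and $t_1=t_0+\tau x_1$. Since $6\zeta\le a$ and $4\zeta\le1-2a$, we obtain
$$AU\le a-\zeta\quad(x\le x_1),\qquad AU\ge a+\zeta\quad(x_1+4\zeta\le x\le x_1+1).$$
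As $x_1+2\le3$, the second and third inequalities of the class follow with tolerance $\zeta_0$.

After a length $Y_1$ of the last flow, the waveform is bounded by $\zeta_0\le\delta_0/L$ for $t\le t_1$. By (H3) and causality, the remaining length reduces this bound to $\delta_1/2$. ∎

### Ignition by a Cantor-like Set of Peripheral Nodes

Put $c=\kappa(d-1)$, $k=\lceil\sqrt\kappa\rceil$ and $\omega=\kappa^{-1/2}$, with $\kappa$ large. Until the last step we clamp the potentials of all leaves.

A *pattern* on a tree of height at least $k$ assigns to each leaf either the zero waveform or a delayed copy of the ramp
$$U_0(t)=\min\{1,t_+/(4\zeta\tau)\}\in\mathcal C(0).$$
The leaf is called *silent* in the first case and *active* in the second.

A *state* of a pattern solves Eq. (2) strictly between the top and the leaves, with the top clamped to an arbitrary waveform bounded by $M$. By (H1) and the maximum principle, all its potentials are bounded by $M$. Its restriction to a branch is therefore a state of that branch. A pattern *emits $U$ within $e$* if every state satisfies $\|V_i-U\|\le e$ throughout shell $k$.

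**Lemma 4.** *The following constructions hold for large $\kappa$, with constants independent of $\kappa$ and of the patterns and their heights. In (b) and (c), $U$ is a Lipschitz waveform bounded by $M$, and the constants may depend on ${\rm Lip}\,U$.*

*(a) Suppose that a pattern is the same on all branches with tops in shell $k$. Let $U$ be the common potential in that shell when the top of the tree is clamped to zero. Then the pattern, delayed by any $t'\ge0$, emits $U(\cdot-t')$ within $O(\omega)$.*

*(b) Suppose that $d^k$ patterns of equal height emit waveforms within $e$, and that the mean of these waveforms is within $e$ of $U$. Join the patterns by $k$ new generations, and join $d^k$ copies of the result by $k$ more. The new pattern emits $U$ within $O(e+\omega)$.*

*(c) Suppose that a pattern emits $U$ within $e$. Let $0\le y\le3Y$ and $|n-cy|\le1$, and join $d^n$ copies by $n$ new generations. The new pattern emits $(\Phi_yU)(\cdot-y)$ within $O(e+\omega)$.*

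*Proof.* A waveform satisfying $\dot z=-\kappa(d+1)z+R$ has $\kappa(d+1)\|z\|\le\|R\|$. In each part, this turns the equation for a difference of potentials into the hypothesis of Lemma 1.

(a) Let $e_g$ be the largest norm of the difference between two states in shell $g$. Lemma 1 applies with $q=L/\kappa$, $s=0$, $e_0\le2M$ and $e_H=0$. It gives $e_k=O(d^{-k/2})$. The state with zero potential at the top is delayed along with the pattern.

(b) Let $e_g$ be the norm of the difference between $U$ and the average potential of shell $g$. Both $\mathcal FV_i$ and $\dot U$ are bounded. Lemma 1 therefore applies on shells $0,\dots,3k$, with $q=0$, $s=O(1/\kappa)$ and $e_{3k}\le2e$. It gives $e_k\le2e+O(\omega)$. By symmetry, every potential in shell $k$ equals the shell average.

(c) Define
$$Z(r,t)=\frac1\omega\int_{t-r-\omega}^{t-r}\Phi_rU(t')\,dt',\qquad 0\le r\le3Y+1.$$
The functions $\Phi_rU(t)$ and $\mathcal F\Phi_rU(t)$ are uniformly Lipschitz in $(r,t)$. Hence $Z=\Phi_rU(t-r)+O(\omega)$, and
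$$(\partial_t+\partial_r)Z=\frac1\omega\int_{t-r-\omega}^{t-r}\mathcal F\Phi_rU(t')\,dt'=\mathcal FZ+O(\omega).$$
Both the middle expression and $\partial_tZ$ are $O(1/\omega)$-Lipschitz in $r$, and so is $\partial_rZ$.

Put $Z_g=Z((n+k-g)/c,\cdot)$. Taylor's formula gives
$$\kappa\big(Z_{g-1}-(d+1)Z_g+dZ_{g+1}\big)=-\partial_rZ+O(1/(\kappa\omega)).$$
Thus $Z_g$ solves Eq. (2) with residual $O(\omega)$ on shells $0<g<n+k$.

Let $e_g$ be the maximum of $\|V_i-Z_g\|$ over shell $g$. Lemma 1 applies with $q=L/\kappa$, $s=O(\omega/\kappa)$ and $e_{n+k}\le e+O(\omega)$. Since $n+k=O(\kappa)$ and $\rho^n=O(1)$, we get $e_k=O(e+\omega)$. Finally, $Z_k$ is within $O(\omega)$ of $(\Phi_yU)(\cdot-y)$. ∎

*Proof of Theorem 2.* **One cycle.** Take a pattern as in Lemma 4(a) whose waveform $U$ lies in $\mathcal C(t_0)$. This waveform is either the ramp or a solution of Eq. (2), so ${\rm Lip}\,U=O(\kappa)$. We realize the factors of (11) in turn.

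- For $A$, apply (b) to the copies delayed by $j\tau/d^k$, $0\le j<d^k$. Their mean is within $O(\kappa d^{-k})$ of $AU$, and ${\rm Lip}\,AU\le2M/\tau$.
- For $p$, apply (b) to $pd^k$ copies of the current pattern and $(1-p)d^k$ entirely silent patterns. By (a), the silent patterns emit zero within $O(\omega)$.
- For each flow, apply (c).

The number of steps and the Lipschitz constants used in (b) and (c) are bounded independently of $\kappa$. The resulting pattern therefore emits a delayed copy of $\Pi U$ within $O(\omega)$.

The last step adds at least $k$ symmetric generations, so (a) applies again. By Lemma 3, for large $\kappa$ the new waveform in (a) belongs to $\mathcal C(t_0')$ with $t_0'\le t_0+\tau+4Y$. Each cycle starts from this actual waveform, with the accuracy given by (a), so errors do not accumulate. A cycle adds $n_\kappa=cY+O(\sqrt\kappa)$ generations and multiplies the fraction of active leaves by $p^K=e^{-\mu_2K\ell}$.

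**The whole tree.** Start with a tree of height $k$ whose leaves all carry $U_0$. Perform $\lceil\omega G/n_\kappa\rceil$ cycles with $p$ replaced by $1$, followed by as many ordinary cycles as fit into $G$ generations. Increase $Y'$ in the last cycle so that the height is exactly $G$.

The solution with a free central node is a state of this pattern. In shell $k$ it is within $O(\omega)$ of a Lipschitz waveform that reaches $1-\zeta/2$. Repeat the argument of (b) on shells $0,\dots,k$, now using the second part of Lemma 1. This gives the same estimate for $V_0$. For large $\kappa$, the central node thus reaches $\theta+\zeta/4$ within a time $O(G)$.

**Releasing the silent leaves.** Keep the active leaves clamped, and set $J_i=0$ at the silent ones. All potentials remain bounded by $M$. Every silent leaf lies in an entirely silent branch of height at least $\omega G$. By Lemma 2, its potential is at most $Cd^{-\omega G/2}$ in absolute value.

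Compare the released and the clamped solutions by the second part of Lemma 1, with $q=L/\kappa$ and $s=0$. Their central potentials differ by at most
$$C\rho^Gd^{-\omega G/2}=C\,d^{\,O(G/\kappa)-G/(2\sqrt\kappa)}.$$
For large fixed $\kappa$ this tends to zero as $G\to\infty$. The central node therefore still crosses $\theta$ strictly.

**The cost.** There are at least $(1-\omega)G/n_\kappa-3$ ordinary cycles. The number of active leaves is thus at most
$$CN\exp\big[-(1-\omega)\mu_2K\ell\,G/n_\kappa\big].\tag{12}$$
By Eq. (2), the currents that impose the ramps are bounded independently of $G$. We switch them off after the crossing, so the action is at most $CG$ times (12). For large $\kappa$, the choice of $K$ gives $(1-\omega)\mu_2K\ell/n_\kappa>\mu'/c$. This strict inequality absorbs the prefactors and proves the theorem. ∎

### Critical Coupling

We finally show that Theorem 1 is optimal in terms of the gain $\mu$. Consider nodes without recovery, $\mathcal FU=F_a(U)$, where
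$$F_a(v)=\mu\min\{\max(-v,\,2(v-a)),\ |v|,\ 1-v\},\qquad 0<a<\tfrac14.\tag{13}$$
They have a stable resting state and threshold $a$, and they satisfy (H1) and (H2) with gain $\mu$.

**Theorem 3.** *Fix $\mu$ and $\kappa$, and consider the nodes (13).*

*(i) If $\kappa>\kappa_c$ and $\beta'>\beta(\mu/\kappa)$, then for sufficiently small $a$ we have $W,Q\le N^{\beta'}$ for all large $G$.*

*(ii) If $0<\kappa<\kappa_c$, then for sufficiently small $a$ we have $Q=O(1)$ and $W=O(G)$ as $G\to\infty$.*

In the limit of low threshold, the exponent thus decreases to $1/2$ as $\kappa\downarrow\kappa_c$ and is zero below $\kappa_c$.

*Proof.* These nodes obey the comparison principle. We first take $a=0$, so that $F_0(v)=\mu\min(v,1-v)$ on $[0,1]$.

Consider a block consisting of a node $i$ and $n$ generations of its descendants. Clamp the parent of $i$ to zero. In the last generation, clamp $S\ge1$ nodes to a value $\sigma\in(0,\theta)$ and the rest to zero. The solution starting from zero increases to a positive steady state $v\le1$. We claim that $n$, $S$ and $\sigma$ can be chosen so that $v_i>\sigma$.

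The lowest Dirichlet eigenvalue of $\mathcal L$ on the block is $\Lambda_n=d+1-2\sqrt d\cos\frac{\pi}{n+1}$. Its eigenfunction is $\psi\propto d^{-g/2}\sin\frac{\pi(g+1)}{n+1}$, which we normalize to have maximum $1$.

In case (i), $\kappa\Lambda_n>\mu$. For small $\sigma$ the steady state is therefore the solution of the linear problem $\kappa\mathcal Lv=\mu v$. Solving for its shell averages gives $v_i\ge\sigma Sd^{-\beta n}/\Gamma$, with $\beta=\beta(\mu/\kappa)$. Take $S=\lfloor\Gamma d^{\beta n}\rfloor+1$, with $n$ so large that $S<d^{n\min(\beta',1)}$.

In case (ii), choose $n$ with $\kappa\Lambda_n<\mu$, and take $S=1$. Suppose that $\min v/\psi<1/2$. At a minimizing node we would have $\mu v=\kappa\mathcal Lv\le\kappa\Lambda_nv$, a contradiction. Hence $v\ge\psi/2$ for every $\sigma>0$, and any $\sigma<\min(\theta,\psi_i/2)$ works.

Next consider a tree of height $n'$ with a free central node and all leaves clamped to $\sigma$. Its limiting state satisfies
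$$d(v_g-v_{g+1})=v_{g-1}-v_g+F_0(v_g)/\kappa,\qquad v_{-1}=v_0,$$
so that $\sigma\le v_g\le v_0$. If $v_0\le\theta$, each difference $v_g-v_{g+1}$ is at least $\min_{[\sigma,\theta]}F_0/(\kappa d)$. This is impossible for large $n'$. Thus $v_0>\theta$ whenever $n'\ge n_1$, say.

The strict inequalities for the block and for $n_1\le n'<n_1+n$ already hold at some finite time. Since $F_a\to F_0$ uniformly, they persist for small $a$. They then hold at all later times, because the solutions are nondecreasing in time.

Write $G=n'+jn$ with $n'$ in this range. Select all nodes of shell $n'$, and repeatedly select $S$ descendants $n$ generations below each selected node. Ramp the $d^{n'}S^j$ selected leaves to $\sigma$, and give the others no input. All potentials stay in $[0,1]$. By comparison, block after block, the central node fires within a time $O(G)$. The currents are bounded, and both assertions follow. ∎

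## Conclusion

For FHN nodes, the reduction of a tree to one effective node is not uniform in the depth of the tree. At large fixed coupling the activation barrier grows with the sublinear exponent (5), whose leading correction is set by the largest chord conductance of the node. Sufficiently cheap fluctuations must break the symmetry of the tree, since identical inputs cost at least order $N$. Descriptions with one potential per generation therefore miss them.

Our results are asymptotic. They assume zero bias current, and the weak-noise limit is taken before the tree grows. They do not conflict with the simulations of small trees in Refs. [1–3]. For HH nodes we need a separation of time scales, which we have not verified for the published kinetics. A rough evaluation of those kinetics, not used in any proof, gives $\mu_F\approx7\times10^2$ mS/cm², comparable to the coupling of $10^3$ mS/cm² used in Ref. [1]. It remains open at what depth nonuniform fluctuations take over for these parameters, and whether the same exponent governs the stationary firing rate at fixed noise intensity.

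## Supplementary Material

### Verification of the Nodal Hypotheses

**FHN node.** Here $\mathcal FU=F(U)-\mathcal KU$, where $F(v)=v(1-v)(v-a)$ and $u=\mathcal KU$ is the convolution of $U$ with $\varepsilon e^{-\varepsilon\gamma t}$. Since $\|\mathcal K\|\le1/\gamma$, (H1) holds as soon as $|F(\pm M)|>M/\gamma$. Hypothesis (H4), with $\tau_f=0$ and $\tau_s=1$, follows from
$$|u(t)|\le\gamma^{-1}\sup_{s\le t_0}|U(s)|+\varepsilon M(t-t_0)_+.$$

For $\lambda\le\varepsilon\gamma$ the recovery term is dissipative:
$$\langle U,u\rangle_t=\frac{u(t)^2}{2\varepsilon}+\Big(\gamma-\frac\lambda\varepsilon\Big)|u|_t^2\ge0 .$$
Thus (H2) follows from the corresponding pointwise bounds on $vF(v)$, with $\mu=(1-a)^2/4$ and $\nu=a/2$.

For (H3), let ${\rm Re}\,z>0$. The equation $zV+\mathcal KV=U$ reduces to the stable equation $\dot u=-\varepsilon(\gamma+1/z)u+\varepsilon U/z$. Hence $z+\mathcal K$ is invertible on complex waveforms. The bounded operator $\mathcal A=-a-\mathcal K$ therefore has its spectrum in ${\rm Re}\,z\le-a$, and
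$$\|U\|_*=\sup_{y\ge0}e^{3ay/4}\|e^{y\mathcal A}U\|$$
is an equivalent norm. In this norm $e^{y\mathcal A}$ contracts at rate $3a/4$. Since $\|\mathcal FU-\mathcal AU\|_*=O(\|U\|_*^2)$, variation of constants gives (H3) for small $\delta_0$.

**HH node.** Let $f=g_{\rm Na}m^3h(V_{\rm Na}-V)-g_{\rm L}(V-V_{\rm L})$, and let each gate $u\in\{m,h\}$ obey
$$\tau_u\dot u=\alpha_u(V)(1-u)-\beta_u(V)u,\qquad \tau_m=\tau_f,\quad\tau_h=\tau_s.$$
The rates are positive, $C^1$ and globally Lipschitz, and $r_u=\alpha_u+\beta_u$ is bounded away from zero, as in Ref. [1]. Write $u_\infty=\alpha_u/r_u$, and measure voltage from rest. We assume that, in suitable voltage units, $F(v)=f(v,m_\infty(v),h_\infty(0))$ has the signs required in (H4). We also assume that at rest
$$A_m+A_h<g_0,\qquad A_u=|u_\infty'\,\partial_uf|,\quad g_0=-\partial_Vf.\tag{14}$$

The deviation $\tilde u$ of a gate from rest satisfies $\tau_u\dot{\tilde u}=-r_u(U)\tilde u+O(|U|)$. Hence $|\tilde u|\le C\,k_u*|U|$, where $k_u$ is an exponential probability density with rate proportional to $1/\tau_u$. The same argument for two bounded waveforms gives the Lipschitz estimate in (H1). The sign condition holds when $M$ exceeds both reversal potentials in absolute value.

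Young's inequality gives $\big|k_u*|U|\big|_t\le(1+o(1))|U|_t$ as $\lambda\to0$. Also $|\tilde u|\le1$ and
$$U\,\mathcal FU\le-g_{\rm L}U^2+C|U|(|\tilde m|+|\tilde h|).$$
Together these give the two global bounds in (H2).

As $\|U\|\to0$, we may take the rate of $k_u$ to be $\min_{|v|\le\|U\|}r_u(v)/\tau_u$, and we obtain
$$|\mathcal FU+g_0U|\le\sum_u(A_u+o(1))\,k_u*|U|.$$
By (14), this gives the small-signal part of (H2), and (H3) in the supremum norm.

Finally, $z=m-m_\infty(U)$ satisfies $\tau_f\dot z=-r_m(U)z-\tau_f\,m_\infty'(U)\dot U$. Hence $|z|\le C\tau_f\,{\rm Lip}\,U$. Together with the convolution bound on $\tilde h$, this proves (H4). Only the admissible range of $\lambda$ depends on $\tau_f$ and $\tau_s$.

### A Tridiagonal Toeplitz Inequality

We prove Lemma 1. Put $z_g=e_g-\rho e_{g+1}$. Since $d^\beta+\rho=d+1-q$ and $d^\beta\rho=d$, the hypothesis reads $d^\beta z_g\le z_{g-1}+s$. Now $z_0\le e_0$ and $\sum_{j\ge1}d^{-\beta j}\le1/(\sqrt2-1)<3$. Therefore $z_g\le d^{-\beta g}e_0+3s$.

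Under the additional hypothesis we have $d^\beta z_0\le s$, because $d^\beta\le d-q$. In that case $z_g\le3s$. Both assertions follow on substituting these bounds into
$$e_g=\sum_{j=g}^{H-1}\rho^{\,j-g}z_j+\rho^{H-g}e_H .\qquad∎$$

## References

1. Kromer, J., Khaledi-Nasab, A., Schimansky-Geier, L. & Neiman, A. B. Emergent stochastic oscillations and signal detection in tree networks of excitable elements. arXiv:1701.01693 (2017).
2. Khaledi-Nasab, A., Kromer, J. A., Schimansky-Geier, L. & Neiman, A. B. Variability of collective dynamics in random tree networks of strongly coupled stochastic excitable elements. *Physical Review E* **98**, 052303 (2018).
3. Khaledi-Nasab, A., Chauhan, K., Tass, P. A. & Neiman, A. B. Information processing in tree networks of excitable elements. *Physical Review E* **103**, 012308 (2021).
4. Berglund, N., Fernandez, B. & Gentz, B. Metastability in interacting nonlinear stochastic differential equations: I. From weak coupling to synchronization. *Nonlinearity* **20**, 2551–2581 (2007).
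5. Kouvaris, N. E., Kori, H. & Mikhailov, A. S. Traveling and pinned fronts in bistable reaction-diffusion systems on networks. *PLoS ONE* **7**, e45029 (2012).
6. Kouvaris, N. E., Isele, T., Mikhailov, A. S. & Schöll, E. Propagation failure of excitation waves on trees and random networks. *EPL* **106**, 68001 (2014).
7. Hupkes, H. J., Jukić, M., Stehlík, P. & Švígler, V. Propagation reversal for bistable differential equations on trees. arXiv:2206.05029 (2022).
8. Hupkes, H. J., Stehlík, P., Švígler, V. & Yu, J. Propagation failure for bistable differential equations on periodic trees. arXiv:2611.34357 (2026).
9. Keener, J. P. Propagation and its failure in coupled systems of discrete excitable cells. *SIAM Journal on Applied Mathematics* **47**, 556–572 (1987).
10. Riedl, E. Largest and smallest minimal percolating sets in trees. *Electronic Journal of Combinatorics* **19**, P64 (2012).
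11. Choi, J.-O. & McDevitt, C. Minimum contagious sets in trees with degree-proportional thresholds. arXiv:2610.35745 (2026).
12. Hoffman, A. & Holzer, M. Invasion fronts on graphs: the Fisher-KPP equation on homogeneous trees and Erdős–Rényi graphs. arXiv:1610.06877 (2016).
13. Hueter, I. & Lalley, S. P. Anisotropic branching random walks on homogeneous trees. *Probability Theory and Related Fields* **116**, 57–88 (2000).
14. Dembo, A. & Zeitouni, O. *Large Deviations Techniques and Applications*, 2nd edn (Springer, 1998).
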